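# Asymptotic sufficiency of energy distance-based subsamples

Claude

*Autonomous unpublished manuscript*

**Abstract** Energy distance-based subsampling replaces $N$ observations by $n\le N/2$ of them, chosen without reference to a model. We ask how much information the selected points carry when the data are i.i.d. on $[0,1]^p$ from a regular parametric model. A subsample is called asymptotically sufficient if it retains all the Fisher information in the limit and the posterior given it merges with the full posterior. We prove that a subsample whose energy distance cannot be lowered by a single exchange is asymptotically sufficient in every regular model if and only if $n/\sqrt N\to\infty$. If $p\ge2$ and the densities are locally bounded above and below on a connected open set, the minimizing subsample needs only $n/N^{(p-2)/(2p-2)}\to\infty$. In the plane, therefore, any diverging $n$ suffices. This fails in every dimension $p\ge3$, where polynomial growth is necessary for some such models; the exact exponent remains open. For the same class of densities, support points that are not restricted to the data are sufficient in every dimension as soon as $n\to\infty$.

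**Keywords** asymptotic sufficiency, Bayesian inference, energy distance, Fisher information, subsampling

**MSC(2020)** 62B05, 62D05, 62F15

## 1 Introduction

Bayesian computation on a large dataset is often accelerated by working with a subsample. Wang et al. [17] select $n$ of the $N$ observations so as to minimize the energy distance to the full data. They then run a Metropolis-Hastings chain on the subsample likelihood raised to the power $N/n$. This involves two approximations: most of the data are discarded, and the remaining points are treated as if each had been observed $N/n$ times. The second approximation can be revised, but the first limits every method that sees only the subsample.

Existing theory concerns averages over the selected points. Mak and Joseph [11] bounded the integration error of support points, and Joseph and Vakayil [8] used them to select subsets. Colasanto et al. [5] obtained the sharp order of the minimal energy distance, which is $n^{-1-1/p}$ for Ahlfors regular distributions of full dimension with connected support. The resulting worst-case integration error, over a Sobolev ball of order $(p+1)/2$, is $o(N^{-1/2})$ only when $n\gg N^{p/(p+1)}$. Kernel thinning [6] achieves the error $N^{-1/2}$, up to logarithmic factors, with $\sqrt N$ points and suitably smooth integrands.

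A selected point, however, also says something about the observations that were not selected. On the line the energy distance selects sample quantiles, whose asymptotic sufficiency is classical [10, 18]. We know of no corresponding result for $p\ge2$.

In this paper, we ask when the subsample is asymptotically sufficient. For regular models on $[0,1]^p$, the answer to this question for all models at once is $n\gg\sqrt N$, whatever the dimension. The score need only be square integrable. For densities that are locally bounded above and below on a connected open set, fewer points suffice, and the dimension two is critical. When $p\le2$, the minimizing subsample retains all the information however slowly $n$ diverges. When $p\ge3$, there are models in which it loses essentially everything, along a subsequence of sample sizes, even though $n$ is a small power of $N$. A uniform subsample always retains the fraction $n/N$ of the Fisher information.

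The closest idea in earlier work is due to Chen et al. [4]. They observed that stationary points of a differentiable kernel discrepancy integrate a growing space of functions exactly. We use an approximate version of this observation, for a nondifferentiable kernel and for points confined to the data.

Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses what remains open. The proofs are collected in Appendix A.

## 2 Background and related work

Let $X=(x_1,\dots,x_N)$ be i.i.d. from $F_\theta$ on $\mathcal X=[0,1]^p$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$. Let $P$ be the empirical distribution of $X$, and write $\nu g=\int g\,d\nu$. Throughout, $p$ and $d$ are fixed, $N\to\infty$, and $n=n_N\le N/2$. Positive constants $c$ and $C$ may change from line to line.

### 2.1 Energy distance-based subsamples

The potential of a finite signed measure $\nu$ on $\mathcal X$ is $U^\nu(x)=\int|x-y|\,d\nu(y)$. If $\nu$ has total mass zero, then (see [5, 14])
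$$\|\nu\|_E^2:=-\int U^\nu d\nu=c_p\int|\hat\nu(\zeta)|^2|\zeta|^{-p-1}d\zeta. \tag{2.1}$$
This defines a norm that metrizes weak convergence of distributions on $\mathcal X$. The energy distance is $ED(F,F')=\|F-F'\|_E^2$.

A subsample $S$ consists of the values of $n$ observations with distinct indices. Its empirical distribution is denoted by $Q$.

**Definition 2.1.** A subsample is *optimal* if it minimizes $ED(P,Q)$ among all subsamples of size $n$. It is *stable* if no exchange of one selected observation for one unselected observation lowers $ED(P,Q)$. A minimizer of $ED(P,Q)$ over all $n$-tuples in $\mathcal X$ is a set of *support points*.

The optimal subsample is the one defined in [17, (3.2)], and it is stable. Repeated improving exchanges turn any subsample into a stable one. A selection rule may be randomized, but it may not depend on $\theta$.

### 2.2 Asymptotic sufficiency

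A model is *regular* if the prior has a positive continuous density on $\Theta$ and the following conditions hold.

**(M.1)** The densities $f_\theta$ with respect to some $\sigma$-finite measure are such that $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2$, with derivative $\frac12\dot\ell_\theta\sqrt{f_\theta}$. The matrix $I(\theta)=F_\theta\dot\ell_\theta\dot\ell_\theta^{T}$ is nonsingular.

**(M.2)** For all $\theta$ and $\epsilon>0$, $\inf_{|\theta'-\theta|\ge\epsilon}ED(F_\theta,F_{\theta'})>0$.

Some results require a third condition.

**(M.3)** Each $F_\theta$ is carried by a connected open set $\Omega_\theta\subset\mathcal X$. It has a Lebesgue density that is bounded away from $0$ and $\infty$ on compact subsets of $\Omega_\theta$.

Let $\pi_X$ and $\pi_S$ be the conditional distributions of $\theta$ given $X$ and given $S$. Thus $\pi_S$ takes the selection rule into account. Put
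$$\Delta=\sqrt N\,P\dot\ell_\theta,\qquad \mathcal L_N=E\|\pi_X-\pi_S\|_{TV},$$
where $\theta$ is drawn from the prior in the expectation. The Fisher information in $S$ is $I_S(\theta)=N\operatorname{Cov}_\theta(E_\theta[\Delta\mid S])$; see [13].

**Definition 2.2.** $S$ is *asymptotically sufficient* if $\mathcal L_N\to0$ and $I_S(\theta)/N\to I(\theta)$ for every $\theta$.

Since $\pi_S=E[\pi_X\mid S]$, every distribution $\tilde\pi$ computed from $S$ satisfies $E\|\pi_X-\tilde\pi\|_{TV}\ge\mathcal L_N/2$. Hence $\mathcal L_N$ is, within a factor of two, the smallest error attainable from the subsample.

We use the Bernstein-von Mises theorem [15, Theorem 10.1]: in a regular model, for every $\theta$,
$$\big\|\pi_X-\mathcal N\big(\theta+N^{-1/2}I(\theta)^{-1}\Delta,\ N^{-1}I(\theta)^{-1}\big)\big\|_{TV}\to0\quad\text{in probability}. \tag{2.2}$$
The uniformly consistent tests that it requires exist by (M.2) and the bound $E_\theta ED(P,F_\theta)\le\sqrt p/N$.

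## 3 Main results

### 3.1 Sufficiency in all regular models

Put $u=U^{P-Q}$ and $h=n^{-1/p}$. Expanding (2.1) shows that replacing $s\in S$ by a point $y\in\mathcal X$ changes $ED(P,Q)$ by
$$\frac2n\,w(s,y),\qquad w(s,y)=u(y)-u(s)+\frac{|y-s|}{n}. \tag{3.1}$$
Stability means that $w(s,y)\ge0$ for all selected $s$ and unselected $y$. It has the following deterministic consequence, in which $W_1$ is the Wasserstein distance.

**Proposition 3.1.** *Every stable subsample of any data in $\mathcal X$ satisfies*
$$\iint|u(s)-u(s')|\,dQ(s)\,dQ(s')\le\frac{4\sqrt p}{n},\qquad W_1(P,Q)\le Ch,\qquad ED(P,Q)\le\frac{Ch}{n},$$
*where $C$ depends only on $p$.*

The subsample therefore reveals differences of the full data potential $U^P$ at the selected points, with average error $O(1/n)$. This leads to the first theorem.

**Theorem 3.2.** *Let $p\ge1$, and fix any rule that returns a stable subsample $S$. Then $S$ is asymptotically sufficient in every regular model if and only if $n/\sqrt N\to\infty$.*

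**Remark 3.3.** The "if" part remains true when no exchange lowers $ED(P,Q)$ by more than $n^{-2}$. Starting from a uniform subsample, such a subsample is reached after at most $\sqrt p\,n$ exchanges in expectation.

### 3.2 Models with densities

Let $\operatorname{sgn}(v)=v/|v|$, with $\operatorname{sgn}(0)=0$, and define
$$G(s)=\int\operatorname{sgn}(s-x)\,d(P-Q)(x).$$
This is the difference between the spatial ranks [9] of $s$ in the full data and in the subsample. Informally, a selected point has competitors at distance $N^{-1/p}$, and the curvature of $w(s,\cdot)$ is at most of order $1/(nh)$. Hence $|G(s)|$ should be at most of order $N^{-1/p}/(nh)$. Comparing this with $N^{-1/2}$ suggests the exponent below.

**Theorem 3.4.** *Let $p\ge2$, and let the model be regular and satisfy (M.3).*

(i) *An optimal subsample is asymptotically sufficient if $n/N^{(p-2)/(2p-2)}\to\infty$.*

(ii) *A stable subsample is asymptotically sufficient if $n/\{N^{(p-2)/(2p-2)}(\log N)^{1/(p-1)}\}\to\infty$.*

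The exponent equals $0$, $1/4$ and $1/3$ for $p=2$, $3$ and $4$, and it is always below $1/2$. The dependence on $p$ disappears if the points may leave the data.

**Proposition 3.5.** *Let $p\ge1$, and let the model be regular and satisfy (M.3). Then support points are asymptotically sufficient whenever $n\to\infty$.*

The posterior $\pi_n^*\propto\text{prior}\times\prod_{s\in S}f_\theta(s)^{N/n}$ targeted in [17] can miss this information entirely.

**Remark 3.6.** Let the density be $2\theta$ on one half of $\mathcal X$ and $2(1-\theta)$ on the other, with the uniform prior on $(0,1)$. This model is regular and satisfies (M.3). If $n=o(\sqrt N)$, then $E\|\pi_X-\pi_n^*\|_{TV}\to1$ for every subsample. For $p\geq2$ and $N^{(p-2)/(2p-2)}\ll n\ll\sqrt N$, the optimal subsample nevertheless has $\mathcal L_N\to0$.

The next result shows that polynomial growth cannot be avoided when $p\ge3$.

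**Theorem 3.7.** *For all integers $p\ge3$ and $k\ge0$, there is an $\alpha>0$ with the following property. For every sequence $n\le N^\alpha$ and every rule that returns an optimal subsample, there is a regular one-parameter model with $\limsup_N\mathcal L_N=1$. Its distributions are carried by a fixed ball. Their densities with respect to the uniform law on that ball are of class $C^k$ and lie between $1/2$ and $3/2$.*

**Corollary 3.8.** *Optimal subsamples are asymptotically sufficient for every diverging sequence $n$, in every regular model satisfying (M.3), if and only if $p\le2$.*

## 4 Discussion

The energy distance selects points whose positions encode accurate linear statistics of the whole dataset. Under the conditions above, these statistics are rich enough to recover the full posterior in the limit, although the selection uses no model.

Several questions remain. For $p\ge3$, the exponent $\alpha$ in Theorem 3.7 is small, and we do not know whether $(p-2)/(2p-2)$ is sharp. Our results concern the information in $S$ and give no fast sampler for $\pi_S$. Finally, the nearest-neighbor and grid approximations in [17] need not return stable subsamples. Theorems 3.2 and 3.4(ii) apply to them after further exchanges, but we prove nothing about their unmodified output.

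## Appendix A

We begin with two lemmas. The first is a standard smoothing inequality; see [12] for comparisons of this kind.

**Lemma A.1.** *For distributions $F$ and $F'$ on $\mathcal X$, $W_1(F,F')\le C\,ED(F,F')^{1/(p+1)}$.*

*Proof.* Let $\varphi$ be 1-Lipschitz. After subtracting a constant, extend it to a $C$-Lipschitz function supported in $[-1,2]^p$. Its mollification $\varphi_t$ at scale $t$ satisfies $|\varphi-\varphi_t|\le Ct$ and $\int|\hat\varphi_t|^2|\zeta|^{p+1}d\zeta\le Ct^{1-p}$. By (2.1) and the Cauchy-Schwarz inequality,
$$|(F-F')\varphi|\le Ct+Ct^{(1-p)/2}ED(F,F')^{1/2}.$$
Take $t=ED(F,F')^{1/(p+1)}$. □

**Lemma A.2.** *Let the model be regular, and let $S$ be an $n$-tuple in $\mathcal X$ computed from $X$. Suppose that $ED(P,Q)\to0$ in probability under every $\theta$. Then $S$ is asymptotically sufficient if one of the following holds, in probability, for all $\theta$ and $\epsilon>0$:*

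(a) *$(Q\otimes Q)\{(s,s'):|u(s)-u(s')|>\epsilon/\sqrt N\}\to0$;*

(b) *$Q\{s:|G(s)|>\epsilon/\sqrt N\}\to0$, and the model satisfies (M.3).*

*Proof.* **Step 1: a complete family of functions.** In case (a), let $\psi_t=|s-\cdot|-|s'-\cdot|$ for $t=(s,s')\in\mathcal X^2$, and let $\mathcal T_\theta=(\operatorname{supp}F_\theta)^2$. In case (b), let $\psi_t=\operatorname{sgn}(t-\cdot)$ for $t\in\mathcal X$, and let $\mathcal T_\theta=\operatorname{supp}F_\theta$. Both hypotheses are then statements about $(P-Q)\psi_t$.

Both families are uniformly bounded and Donsker [16]. The first is Lipschitz in $t$, and the coordinates of the second have semialgebraic subgraphs and so form VC classes. In both cases $t\mapsto\psi_t$ is continuous in $L^2(F_\theta)$.

The constants and the coordinates of $\psi_t$, $t\in\mathcal T_\theta$, span a dense subspace of $L^2(F_\theta)$. Indeed, let $g$ be orthogonal to all of them, and put $\nu=gF_\theta$. In case (a), $U^\nu$ is constant on the support. In case (b), its gradient vanishes on the connected set $\Omega_\theta$, so it is constant there. Since $\nu$ has mass zero, $\|\nu\|_E=0$, and hence $g=0$.

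**Step 2: two datasets with the same summary.** Draw $\theta$ from the prior, and then draw $X$ and $S$. Given $S$, draw an independent copy $(\theta',X')$ of $(\theta,X)$. The triples $(\theta,X,S)$ and $(\theta',X',S)$ have the same law. By dominated convergence, limits in probability that hold for each fixed parameter hold for both triples. Put
$$\mathbb G=\sqrt N(P-F_\theta),\qquad\mathbb G'=\sqrt N(P'-F_{\theta'}),\qquad\eta=\sqrt N(\theta'-\theta).$$
The processes $\mathbb G\psi_t$ and $\mathbb G'\psi_t$ are bounded in probability and asymptotically equicontinuous in $t$.

Since $Q$ approaches both $F_\theta$ and $F_{\theta'}$, (M.2) gives $\theta'-\theta\to0$ in probability. By (M.1), uniformly in $t$,
$$\sqrt N(F_{\theta'}-F_\theta)\psi_t=F_\theta(\psi_t\dot\ell_\theta^T)\eta+o_P(|\eta|).$$

Consider the set of $t$ for which both $|(P-Q)\psi_t|$ and $|(P'-Q)\psi_t|$ are at most $\epsilon/\sqrt N$. Its $Q\otimes Q$-measure in case (a), or its $Q$-measure in case (b), tends to one. Because $Q\to F_\theta$ weakly, for each $r>0$ this set comes within $r$ of every point of $\mathcal T_\theta$ with probability tending to one. On this set, $\sqrt N|(P-P')\psi_t|\le2\epsilon$. Equicontinuity therefore yields
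$$\sup_{t\in\mathcal T_\theta}\big|\mathbb G\psi_t-\mathbb G'\psi_t-F_\theta(\psi_t\dot\ell_\theta^T)\eta\big|=o_P(1+|\eta|). \tag{A.1}$$
By Step 1 and the nonsingularity of $I(\theta)$, the map $\eta\mapsto\sup_{t\in\mathcal T_\theta}|F_\theta(\psi_t\dot\ell_\theta^T)\eta|$ is a norm. Hence $\eta=O_P(1)$, and the right side of (A.1) is $o_P(1)$.

**Step 3: the scores.** Fix $\epsilon>0$. By Step 1 there is a finite sum $g_\theta=\sum_jc_j(\theta)\psi_{t_j(\theta)}$, with matrix coefficients and $t_j(\theta)\in\mathcal T_\theta$, such that
$$\operatorname{tr}\operatorname{Cov}_\theta(\dot\ell_\theta-g_\theta)\le\epsilon^2.$$
It can be chosen measurably in $\theta$. Indeed, the set of $\theta$ for which $\mathcal T_\theta$ meets a given open set is open. Thus $\mathcal T_\theta$ has a dense sequence of measurable selections [3, Chapter III], and we take the first rational combination that works.

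The variables $\theta$ and $\theta'$ have the same fixed law, and their difference tends to zero. By Lusin's theorem, $\phi(\theta')-\phi(\theta)\to0$ in probability for every measurable $\phi$. Apply this to the number of terms, the $c_j$ and the $t_j$. Equicontinuity gives $\mathbb G'g_\theta-\mathbb G'g_{\theta'}=o_P(1)$, so (A.1) implies
$$\mathbb Gg_\theta-\mathbb G'g_{\theta'}-F_\theta(g_\theta\dot\ell_\theta^T)\eta=o_P(1).$$
Now $E|\mathbb Gg_\theta-\Delta|^2\le\epsilon^2$, and likewise for the copy. Also $|F_\theta(g_\theta\dot\ell_\theta^T)-I(\theta)|\le\epsilon\sqrt{\operatorname{tr}I(\theta)}$. Since $\epsilon$ is arbitrary,
$$\Delta-\Delta'-I(\theta)\eta=o_P(1). \tag{A.2}$$

**Step 4: conclusion.** By (A.2) and the continuity of $I$, the normal approximations (2.2) to $\pi_X$ and $\pi_{X'}$ merge in total variation. Jensen's inequality gives $\mathcal L_N\le E\|\pi_X-\pi_{X'}\|_{TV}\to0$.

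Steps 2 and 3 also apply when the prior is a point mass. Then $\eta=0$, and (A.2) says that $\Delta-\Delta'\to0$. The variables $|\Delta|^2$ are uniformly integrable, by the central limit theorem and the constancy of their mean. Hence
$$E_\theta|\Delta-E_\theta[\Delta\mid S]|^2=\tfrac12E_\theta|\Delta-\Delta'|^2\to0,$$
which gives $I_S(\theta)/N\to I(\theta)$. □

*Proof of Proposition 3.1.* Let $R$ be the empirical distribution of the unselected observations. Then $Q-P=(1-n/N)(Q-R)$ and $ED(P,Q)=(Q-P)u$. For any coupling $\kappa$ of $Q$ and $R$, stability gives
$$0\le\int w\,d\kappa=\frac1n\int|s-y|\,d\kappa-\frac{ED(P,Q)}{1-n/N}. \tag{A.3}$$
Take $\kappa=Q\otimes R$. Since $|u(y)-u(s)|\le w(s,y)+|s-y|/n$, we obtain $\iint|u(y)-u(s)|\,dQ\,dR\le2\sqrt p/n$. The triangle inequality gives the first claim.

With an optimal coupling, (A.3) gives $ED(P,Q)\le W_1(P,Q)/n$. Together with Lemma A.1, this yields $W_1(P,Q)^p\le C/n$ and the other two claims. □

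*Proof of Theorem 3.2.* If $n/\sqrt N\to\infty$, then Proposition 3.1 and Markov's inequality verify Lemma A.2(a).

Conversely, suppose that $n\le C\sqrt N$ along a subsequence. Take the Bernoulli model on two points of $\mathcal X$ at distance one, with the uniform prior. Let $\bar y$ and $j/n$ be the proportions of successes in $X$ and $S$. Then $ED(P,Q)=2(\bar y-j/n)^2$, so stability forces $|\bar y-j/n|\le1/(2n)$.

The count $N\bar y$ is uniform on $\{0,\dots,N\}$, and each $j$ is forced by at least $N/(2n)-1$ of its values. For a conditionally independent copy $X'$ given $S$, it follows that
$$\Pr\Big(|\bar y-\bar y'|\le\frac1{8n}\Big)\le\frac{N/(4n)+1}{N/(2n)-1}\to\frac12.$$
Outside this event, $|\bar y-\bar y'|\ge c/\sqrt N$. The two posteriors are asymptotically normal, with means $\bar y,\bar y'$ and variances at most $1/(4N)$. Hence $E\|\pi_X-\pi_{X'}\|_{TV}$ is bounded away from zero along the subsequence. It is at most $2\mathcal L_N$. □

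*Proof of Remark 3.3.* Now $w\ge-1/(2n)$, so $|w|\le w+1/n$. The identity in (A.3) with $\kappa=Q\otimes R$ still gives $ED(P,Q)\le C/n$ and the first bound of Proposition 3.1, with a larger constant. Thus Lemma A.2(a) applies. A uniform subsample has $E\,ED(P,Q)\le\sqrt p/n$, and each exchange that is performed lowers the distance by more than $n^{-2}$. □

*Proof of Theorem 3.4.* Theorem 3.2 covers the indices with $n>N^{3/5}$, so assume $n\le N^{3/5}$. Fix $\theta$, $\epsilon>0$ and a compact set $K\subset\Omega_\theta$. Since $Q\to F_\theta$ weakly in probability, Lemma A.2(b) reduces the theorem to
$$Q\{s\in K:|G(s)|>\epsilon/\sqrt N\}\to0\quad\text{in probability}. \tag{A.4}$$
Choose compact sets $K\subset K_1\subset K_2\subset\Omega_\theta$, each in the interior of the next. By the relative Vapnik-Chervonenkis inequalities [2], there is an event $\mathcal A$ with $\Pr(\mathcal A)\to1$ on which every ball $B\subset K_2$ of radius $t$ satisfies
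$$ct^p-C\frac{\log N}{N}\le P(B)\le Ct^p+C\frac{\log N}{N}. \tag{A.5}$$
We work on $\mathcal A$, with $N$ large.

**Step 1: typical selected points.** Let $\bar u(x)=\max_{s\in S}\{u(s)-|x-s|/n\}$, which is $1/n$-Lipschitz. For unselected $y$ and every $s\in S$, we have $0\le u(y)-\bar u(y)\le w(s,y)$. Let $\kappa$ be an optimal coupling of $Q$ and $R$. Then $\int|s-y|\,d\kappa\le Ch$, and (A.3) gives $R(u-\bar u)\le Ch/n$. Hence the positive measure
$$\lambda=P+Q+\frac nh(u-\bar u)R$$
has mass at most $C$. Define
$$A(y)=n\int\big(1+|x-y|/h\big)^{-p-1}d\lambda(x).$$

Cover $K_1$ by grid cubes of side $h$. Each has $R$-mass at most $C/n$, by (A.5) and $R\le2P$. Thus $\int_{K_1}A\,dR\le C$. If $|s-y|\le Lh$, then $A(s)\le(1+L)^{p+1}A(y)$. Applying Markov's inequality under $\kappa$, we get, for fixed $L$ and $M$,
$$Q\{s\in K:A(s)>M\}\le C/L+C(1+L)^{p+1}/M.$$
It therefore suffices to prove (A.4) for the points with $A(s)\le M$. From now on, constants may depend on $M$ and $\epsilon$.

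**Step 2: a one-sided expansion.** We claim that if $s\in S\cap K$, $A(s)\le M$ and $|z|\le h$, then
$$w(s,s+z)\le G(s)\cdot z+\frac{C_1|z|^2}{nh}+\frac{C|z|\log N}{N}. \tag{A.6}$$
Let $B=B(s,h)$ and $B'=B(s,2h)$. The bound on $A(s)$ gives
$$(P+Q)(B')\le C/n,\qquad\int_B(u-\bar u)\,dR\le Ch/n^2.$$
Write $u=u_1+u_2$, where $u_1$ is the potential of the restriction of $P-Q$ to $B'$. On $B$ we have $|u_1|\le Ch/n$ and
$$|\nabla^{p+2}u_2|\le C\int_{\mathcal X\setminus B'}|x-s|^{-p-1}d(P+Q)(x)\le Ch^{-p-1}/n.$$
The Taylor polynomial $q$ of $u_2$ at $s$, of degree $p+1$, thus satisfies $|u-q|\le Ch/n$ and $|\nabla^2(u_2-q)|\le C/(nh)$ on $B$. Consequently,
$$\int_B|q-\bar u(s)|\,dR\le Ch/n^2.$$

By the equivalence of norms on polynomials, $|q-\bar u(s)|$ is at least half of its maximum over $B$ throughout some ball $B''\subset B$ of radius $ch$. Moreover,
$$R(B'')\ge P(B'')-(n/N)Q(B')\ge c/n.$$
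Hence $\sup_B|q-\bar u(s)|\le Ch/n$. Equivalence of norms again gives $|\nabla^2q|\le C/(nh)$, and so $|\nabla^2u_2|\le C/(nh)$ on $B$.

Now put $\rho(v)=|v+z|-|v|-z\cdot\operatorname{sgn}(v)$. Then $0\le\rho(v)\le\min\{2|z|,|z|^2/(2|v|)\}$, $\rho(0)=|z|$, and
$$w(s,s+z)-G(s)\cdot z=\int\rho(s-x)\,d(P-Q)(x)+|z|/n.$$
The part of the integral outside $B'$ is at most $C|z|^2/(nh)$. Inside $B'$, the contribution of $-Q$ is at most $-|z|/n$, because of the atom at $s$.

For the contribution of $P$ inside $B'$, use (A.5). The points within $(\log N/N)^{1/p}$ of $s$ contribute at most $C|z|\log N/N$. Since $p\ge2$, a sum over dyadic annuli bounds the rest by $C|z|^2h^{p-1}=C|z|^2/(nh)$. This proves (A.6).

**Step 3: improving balls.** Call $s\in S\cap K$ *bad* if $A(s)\le M$ and $|G(s)|>\epsilon/\sqrt N$. Set
$$t=\min\Big\{\frac h2,\frac{\epsilon nh}{20C_1\sqrt N}\Big\},\qquad B_s=B\big(s-t\operatorname{sgn}G(s),\,t/2\big).$$
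By (A.6), every bad $s$ satisfies
$$w(s,y)\le-\frac{\epsilon t}{4\sqrt N}\quad\text{for all }y\in B_s. \tag{A.7}$$
Also $Nt^p\ge c\min\{N/n,\ n^{p-1}N^{1-p/2}\}$.

Under the hypothesis of (ii), $Nt^p/\log N\to\infty$. By (A.5), the number of observations in $B_s$ then diverges, while at most $C$ of them are selected. An unselected one contradicts stability. So there are no bad points, which proves (ii).

**Step 4: one more observation.** For (i) we use exchangeability, as in the sampling lemma of [7]. Here $Nt^p\to\infty$. Let $b$ be the number of bad points, and let $V$ be the union of their balls $B_s$. Since $Q(B(s,2h))\le C/n$ for bad $s$, these balls have bounded overlap. Thus $F_\theta(V)\ge cbt^p$.

Draw a further observation $x_{N+1}$, and let $P^+$ be the empirical distribution of all $N+1$ points. Then $\|P^+-P\|_E\le C/N$. Suppose that $x_{N+1}\in V$. By (3.1) and (A.7), exchanging a suitable bad point for $x_{N+1}$ lowers $ED(P,Q)$ by at least $\epsilon t/(2n\sqrt N)$. Since $ED(P,Q)\le Ch/n$, the exchange lowers $\|P-Q\|_E$ by at least
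$$\frac{ct}{\sqrt{Nnh}}\ge\frac cN\min\big\{\sqrt{Nh/n},\sqrt{nh}\big\}.$$
The minimum diverges, because $Nh/n\ge Nn^{-3/2}\ge N^{1/10}$ and $nh\ge\sqrt n$.

As $S$ is optimal for $P$, the new subsample is therefore closer to $P^+$ than any subsample of $X$ is. So every optimal subsample of size $n$ from the $N+1$ points uses the index $N+1$. At most $n$ indices can have this property, and by exchangeability the last one has it with probability at most $n/(N+1)$. Hence $E[\mathbf 1_{\mathcal A}F_\theta(V)]\le n/N$, and
$$E[\mathbf 1_{\mathcal A}\,b/n]\le C/(Nt^p)\to0.$$
This proves (A.4) and (i). □

*Proof of Proposition 3.5.* Comparison with $n$ independent draws from $P$ gives $ED(P,Q)\le\sqrt p/n$. In particular, $Q(\Omega_\theta)\to1$ in probability. Let $s\in\Omega_\theta$ be a support point, and let $e$ be a unit vector. Dividing $w(s,s+te)\ge0$ by $t$ and letting $t\downarrow0$ gives
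$$G(s)\cdot e+P\{s\}-Q\{s\}+1/n\ge0.$$
Thus $|G(s)|\le P\{s\}\le1/N$ almost surely, and Lemma A.2(b) applies. □

*Proof of Remark 3.6.* Let $\bar y$ and $j/n$ be the proportions of $X$ and $S$ in the first half. Both posteriors are beta distributions with standard deviations at most $N^{-1/2}$. Their means are within $1/N$ of $\bar y$ and $j/n$, respectively. Since $N\bar y$ is uniform on $\{0,\dots,N\}$ and $n=o(\sqrt N)$, we have $\sqrt N\operatorname{dist}(\bar y,n^{-1}\mathbb Z)\to\infty$ in probability. Chebyshev's inequality gives the first claim, and Theorem 3.4(i) gives the second. □

*Proof of Theorem 3.7.* We construct a random model and show that a change of order $N^{-1/2}$ in its parameter does not affect the optimal subsample. Random linear perturbations are used to isolate the optimum, an idea familiar from discrete optimization [1].

Let $\Omega$ be the open ball inscribed in $\mathcal X$, and let $\mu$ be the uniform law on it. For $j\ge3$, put $r_j=2^{-j}$. Choose a set $\mathcal N_j$ of at most $Cr_j^{-p}$ points $x$ with $B(x,r_j)\subset\Omega$, such that every point of $\bar\Omega$ is within $2r_j$ of $\mathcal N_j$. Let $\beta_{j,x}$ be a fixed smooth probability density, rescaled to be supported in $B(x,r_j)$. With independent coefficients $\xi_{j,x}$, uniform on $[-1,1]$, define
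$$F_\theta=\big(1+\theta(y^{(1)}-\tfrac12)\big)\mu(dy)+\sum_ja_j\sum_{x\in\mathcal N_j}\xi_{j,x}(\beta_{j,x}-\mu),\qquad a_j=c_0r_j^{2p+k+1}.$$
Here $y^{(1)}$ is the first coordinate, and $\theta$ has the uniform prior on $(-1/2,1/2)$. The density of level $j$ has $C^k$ norm at most $Cc_0r_j$. For small $c_0$ and every $\xi$, the model is therefore regular and has the stated density properties.

Let $m=\lceil N^\alpha\rceil$, where $\alpha$ is sufficiently small in terms of $p$ and $k$. Choose the level $j$ with $r:=r_j\asymp m^{-5p-6}$, and write $a$, $\beta_x$ and $\xi_x$ for the quantities at that level. Fix $\theta$ and $t\in\mathbb R$, and sample $X$ from $F_{\theta'}$, where $\theta'=\theta+t/\sqrt N$. Probabilities include the randomness of $\xi$, and "with high probability" means with probability tending to one.

**Step 1: a reference subsample.** Let $\bar F$ be $F_\theta$ with level $j$ omitted. For a large constant $C_2$ and large $N$, the measure $F^0=(1-C_2r)\bar F$ satisfies $1-Cr\le dF^0/dF_{\theta'}\le1$. Keep each $x_i$ independently with probability $(dF^0/dF_{\theta'})(x_i)$, and call the resulting set $X^0$. Its law depends neither on $t$ nor on the coefficients at level $j$. Since $nr\to0$, we have $S\subset X^0$ with high probability.

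For an $n$-point set $S'$ with empirical distribution $Q'$, put $J(S')=ED(F_\theta,Q')$. Let $S^0$ minimize $J$ over the $n$-point subsets of $X^0$, with ties broken by a fixed total order. Given $\xi$, the law of $S^0$ does not depend on $t$. We shall prove that $S=S^0$ with high probability. Write
$$W=W_1(Q,Q^0),\qquad\Psi_x(S')=(\beta_x-\mu)U^{Q'},\qquad\Lambda=\max_{x\in\mathcal N_j}|\Psi_x(S)-\Psi_x(S^0)|.$$

**Step 2: the points of $S^0$ are $c/m$-separated.** Put $\delta=N^{-1/(2p)}$. By a covering argument and Chernoff's bound, with high probability every ball of radius $\delta$ centered in $\bar\Omega$ contains more than $m$ points of $X^0$. For $s\in S^0$, consider the 2-Lipschitz function
$$H(y)=U^{F_\theta}(y)-\frac1n\sum_{s'\in S^0\setminus\{s\}}|y-s'|.$$
Optimality gives $H\ge H(s)$ on $X^0\setminus S^0$. Hence $H(y)\ge H(s)-2\delta-2\operatorname{dist}(y,\Omega)$ for all $y$.

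Let $e$ be a unit vector orthogonal to the radius through $s$. Then $\operatorname{dist}(s\pm be,\Omega)\le b^2$ for $b>0$. The Hessian of $U^{F_\theta}$ is bounded, and the other terms of $H$ are concave. Thus, for any other $s'\in S^0$,
$$-4\delta-4b^2\le H(s+be)+H(s-be)-2H(s)\le Cb^2-\frac{2b-2|s-s'|}{n}.$$
Take $b$ to be a small multiple of $1/m$. Since $m^2\delta\to0$, we get $|s-s'|\ge c/m$.

**Step 3: on this event, $\Lambda\ge rW$.** The function $v=U^{Q-Q^0}$ is 2-Lipschitz, and $|\beta_xv-\beta_{x'}v|\le2\Lambda$ for all $x,x'\in\mathcal N_j$. Every point of $\bar\Omega$ has some $\beta_x$ supported within distance $3r$ of it. Let $D=\max_{s\in S^0}\operatorname{dist}(s,S)$.

If $D\ge m^{-4}$, then $W\ge m^{-5}$. By Lemma A.1,
$$cm^{-5p-5}\le ED(Q,Q^0)\le\operatorname{osc}_\Omega v\le2\Lambda+12r.$$
Therefore $\Lambda\ge r\ge rW$.

If $D<m^{-4}$, separation allows us to write $S^0=\{s_i\}$ and $S=\{s_i+z_i\}$, with $|z_1|=\max_i|z_i|=D\ge W$. Put $\ell=m^{-3}$. On $B(s_1,2\ell)$, the terms of $v$ with $i\ne1$ sum to a $CmD$-Lipschitz function. Hence, for $\ell/2\le|y-s_1|\le2\ell$,
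$$v(y)=\text{constant}-\frac1n\,z_1\cdot\operatorname{sgn}(y-s_1)+O\Big(\frac{D}{nm}\Big).$$
The points of $\Omega$ at distance $\ell$ from $s_1$ include a spherical cap of angular radius $\pi/3$. On this cap, $z_1\cdot\operatorname{sgn}(y-s_1)$ oscillates by at least $cD$. Choose $\beta_x$ and $\beta_{x'}$ near its two extremes. Since $r/\ell\to0$, we obtain $2\Lambda\ge cD/n\ge2rW$.

**Step 4: $W$ is small.** The difference $ED(P,Q')-J(S')$ equals $2Q'U^{P-F_\theta}$, plus a term that does not depend on $S'$. The gradient of $U^{P-F_\theta}$ is $(P-F_\theta)\operatorname{sgn}(y-\cdot)$ almost everywhere. Its supremum is $O_P(N^{-1/2})$ by the maximal inequality for VC classes [16, Section 2.14]. Since $S$ is optimal for $P$, with high probability
$$J(S)-J(S^0)\le2mN^{-1/2}W. \tag{A.8}$$

Condition on $X^0$ and on all levels other than $j$. The $\xi_x$ remain independent and uniform. Up to a term that does not depend on $S'$, $J(S')$ equals
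$$\tilde J(S')=ED(\bar F,Q')+2a\sum_x\xi_x\Psi_x(S'),\qquad|\Psi_x|\le1.$$
The function $\Gamma(\xi)=\min_{S'\subset X^0}\tilde J(S')$, defined for all $\xi\in\mathbb R^{\mathcal N_j}$, is concave and $2a$-Lipschitz in each coordinate. For $\tau>0$, put
$$d_x=2\Gamma(\xi)-\Gamma(\xi+\tau e_x)-\Gamma(\xi-\tau e_x)\ge0.$$
On integrating over $\xi_x\in[-1,1]$, only boundary terms remain, and these give $Ed_x\le2a\tau^2$. So $\max_xd_x\le mr^{-p}a\tau^2$ with high probability.

If $S\subset X^0$, then for both signs,
$$\tilde J(S)\pm2a\tau\Psi_x(S)\ge2\Gamma(\xi)-d_x-\Gamma(\xi\mp\tau e_x)\ge\tilde J(S^0)\pm2a\tau\Psi_x(S^0)-d_x.$$
Combining this with Step 3 and (A.8), we have
$$2a\tau rW\le2a\tau\Lambda\le2mN^{-1/2}W+mr^{-p}a\tau^2.$$
Choose $\tau=2m/(ar\sqrt N)$. Then, with high probability,
$$W\le mr^{-p-1}\tau\le m^{C_3}N^{-1/2},$$
where $C_3$ depends only on $p$ and $k$.

**Step 5: $S=S^0$.** If $S\ne S^0$, then some point of $X^0\setminus S^0$ lies within $nW\le\varrho:=m^{C_3+1}N^{-1/2}$ of $S^0$. Deleting a point of $X^0\setminus S^0$ does not change $S^0$. Given $\xi$, the set $S^0$ computed without observation $i$ is independent of $x_i$. The probability that such a point exists is therefore at most
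$$CNn\varrho^p\le Cm^{p(C_3+1)+1}N^{1-p/2}.$$
This tends to zero for small $\alpha$, because $p\ge3$. We conclude that, for all $\theta$ and $t$,
$$E_\xi\big\|\operatorname{Law}_{\theta+t/\sqrt N}(S)-\operatorname{Law}_\theta(S)\big\|_{TV}\to0. \tag{A.9}$$

**Step 6: the posterior.** For fixed $L$, let $V=[\theta-L/\sqrt N,\theta+L/\sqrt N]$. Expectations now run over $\xi$, $\theta$ and $X$, and posteriors are computed in the model determined by $\xi$. The prior is uniform, so (A.9) and a change of variable in $\theta$ give
$$E\pi_S(V+t/\sqrt N)-E\pi_S(V)\to0\quad\text{for every }t.$$
The translates with $t=3L,6L,\dots$ are disjoint, and hence $E\pi_S(V)\to0$. By (2.2), $\liminf_NE\pi_X(V)$ tends to one as $L\to\infty$. Thus $E_\xi\mathcal L_N\to1$. Along a subsequence, $\mathcal L_N\to1$ for almost every $\xi$, and any such $\xi$ gives the required model. □

*Proof of Corollary 3.8.* Theorem 3.4(i) covers $p=2$, and Theorem 3.7 covers $p\ge3$. For $p=1$, $ED(P,Q)$ is twice the squared $L^2$ distance between the distribution functions. The order statistics of ranks $\lceil N(2i-1)/(2n)\rceil$, $i=1,\dots,n$, form a subsample. Its distribution function rounds that of $P$ to a nearest multiple of $1/n$ at every point, so it minimizes $ED(P,Q)$ over $\mathcal X^n$. Every optimal subsample is therefore a set of support points, and Proposition 3.5 applies. □
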